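# Optimal Machine Teaching under Learner Uncertainty: The Exact Error of Gradient Descent Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a linear classifier can be taught to a least-squares gradient descent learner whose initialization is unknown. Martin-Urcelay, Rozell, and Bloch stated an exponential guarantee for a greedy teacher in this setting, without identifying the best rate. We determine the optimal error exactly, keeping their binary labels, bounded examples, and constant intercept feature. In dimension $d\ge3$, with learning rate $\tau<1$ and squared example norms at most $P_x$, where $P_x>2$, the least mean square error after $n$ examples is
$$d(\det C_0)^{1/d}\max\{1-\tau P_x,0\}^{2n/d}$$
for every target and all sufficiently large $n$. Here $C_0$ is the prior covariance. The threshold $P_x>2$ is sharp, and noisy feedback cannot improve the exponent. We also show that greedy teaching needs a condition on the target, prove an explicit rate under that condition, and show that its exponent can fall short of the optimum by an unbounded factor.

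**Key words.** Machine teaching, unknown initialization, controllability, lower spectral radius

**MSC codes.** 68W40, 93B05, 93C55

## 1. Introduction.

A learning algorithm can need far fewer examples when they are chosen by someone who knows the desired model. Machine teaching asks how few suffice [11]. For gradient descent learners, an *omniscient* teacher, who observes the learner state, can obtain exponential convergence [5]. The shortest such teaching sequence solves a time-optimal control problem [4].

Several works relax omniscience. Liu et al. [6] query the learner to estimate its state. Yeo et al. [10] teach many observed learners with one sequence of $O(d\log(1/\epsilon))$ examples, using real labels and examples in arbitrary directions. Closest to this paper, Martin-Urcelay, Rozell, and Bloch [7] give the teacher only a prior on the initialization. Their algorithm, Simultaneous Machine Teaching and Learning (SMTL), greedily reduces the mean square error (MSE). Their main theorem states that the MSE decays exponentially without feedback, at a rate expressed through auxiliary parameters and with no matching lower bound.

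Two constraints make the optimal rate in [7] hard to find. Without them, one could cycle through an orthogonal basis and supply exact real labels. First, labels are binary, so an example generally displaces even a learner that is already correct. Second, the first feature equals one, so long examples are almost orthogonal to the intercept direction. We show that neither constraint costs anything once the horizon is long enough. Our contributions are as follows.

1. We determine the optimal MSE, including its constant, for every target. When $\tau P_x\ge1$, one finite sequence brings every initialization exactly to the target.
2. When $\tau P_x<1$, we give an explicit teacher whose number of examples exceeds the optimum by a term independent of the accuracy. We also prove that noisy feedback improves the optimal MSE by at most a constant factor.
3. For teaching without a deadline, we find the norm budget at which convergence becomes possible. Above twice this budget, and for $d\ge4$, a periodic sequence of correctly labeled examples has the optimal exponent. It can outperform SMTL by an arbitrarily large factor in the exponent.

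Several ideas come from elsewhere. The determinant bound for matrix products is standard, and the device of turning a direction before contracting it appears in Bochi and Morris [1, Example 1.1]. San Martin and Tonelli [8] showed that transitivity can force a semigroup with interior points to be an entire simple Lie group. Our rank and chaining arguments are standard in nonlinear control [2, 3]. Our upper bound for SMTL uses the averaging argument of randomized Kaczmarz [9], as in the greedy analysis of [10]. We prove the forms of these tools that we need.

## 2. Framework.

We use the model of [7], with $d\ge3$ and $P_x>1$. The teacher knows the target $\theta\in\mathbb R^d$ and the learning rate $\tau>0$. It selects labels $y_i\in\{-1,1\}$ and examples from
$$\mathcal X=\{x=(1,z)\in\mathbb R^d:\ \|x\|^2\le P_x\}.$$
The learner updates according to
$$\hat\theta_{i+1}=\hat\theta_i-\tau(x_i^T\hat\theta_i-y_i)x_i=F_{x_i}\hat\theta_i+\tau y_ix_i,\qquad F_x:=I-\tau xx^T.\tag{2.1}$$
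The initialization has mean $\mu_0$ and covariance $C_0\succ0$. It needs to be Gaussian only in Section 3.3.

We call a finite sequence of labeled examples a *lesson*. A lesson of length $n$ acts on the initialization by an affine map with linear part $A_n=F_{x_{n-1}}\cdots F_{x_0}$. Writing $\mu_n=\mathbb E\hat\theta_n$ and $C_n=A_nC_0A_n^T$, its MSE is
$$\mathcal E_n=\mathbb E\|\hat\theta_n-\theta\|^2=\|\mu_n-\theta\|^2+\operatorname{tr}C_n.\tag{2.2}$$
Let $\mathcal E_n^*$ be the minimum over lessons of length $n$. Randomizing the lesson cannot lower it. SMTL instead minimizes $\mathcal E_{i+1}$ at each step, given its earlier choices. Throughout,
$$q:=\max\{1-\tau P_x,0\}.$$

We use three elementary facts.

- $F_x$ multiplies $x$ by $1-\tau\|x\|^2$ and fixes $x^\perp$. Hence $|\det F_x|\ge q$, and $F_x$ is nonexpansive if $\tau\|x\|^2\le2$.
- The pair $(x,y)$ fixes a state $w$ exactly when its *residual* $x^Tw-y$ vanishes.
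- Every example with label $y$ fixes $ye_1$, because $x^Te_1=1$.

## 3. Theoretical Guarantees.

We first treat a teacher who knows the horizon and receives no feedback. We then remove the horizon, and finally allow noisy feedback.

### 3.1. Optimal Teaching without Feedback.

The baseline [7, Theorem 3.3 and Corollary 3.4] has the form $\mathcal E_n\le c^n\mathcal E_0$ for some $c<1$. Our main theorem gives the best value of $\mathcal E_n$.

**Theorem 3.1.** *Let $P_x>2$ and $0<\tau<1$, and let $\theta\in\mathbb R^d$ be arbitrary.*

*(a) For all sufficiently large $n$,*
$$\mathcal E_n^*=d(\det C_0)^{1/d}\,q^{2n/d}.\tag{3.1}$$
*The right side is a lower bound for every $n\ge1$.*

*(b) For all sufficiently large $n$, there is a lesson of length $n$, independent of the prior, such that*
$$\hat\theta_n-\theta=q^{n/d}(\hat\theta_0-\theta)\qquad\text{for every }\hat\theta_0\in\mathbb R^d.$$
*No lesson of length $n$ guarantees $\|\hat\theta_n-\theta\|\le c\|\hat\theta_0-\theta\|$ for all $\hat\theta_0$ with $c<q^{n/d}$.*

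*Proof.* **Lower bounds.** The arithmetic–geometric mean inequality and $|\det A_n|\ge q^n$ give
$$\mathcal E_n\ge\operatorname{tr}C_n\ge d(\det C_n)^{1/d}\ge d(\det C_0)^{1/d}q^{2n/d}.$$
A guarantee as in (b) implies $c\ge\|A_n\|\ge|\det A_n|^{1/d}\ge q^{n/d}$.

**Controllability.** For $q>0$, equality requires every example to have maximal norm, the final covariance to be a multiple of $I$, and the final mean to be $\theta$. Three lemmas let us meet these requirements together. They are proved in Section SM1.

Let $\mathbb R^d=\Pi\oplus E$ be an orthogonal decomposition with $\Pi\neq\{0\}$ and $\dim E\ge2$, and let $c_1,\dots,c_k$ be a basis of $\Pi$. A *dictionary* is a union of spheres
$$\mathcal D=\bigcup_{j=1}^k\{c_j+\zeta:\ \zeta\in E,\ \|c_j+\zeta\|^2=R\},$$
where $R>2\max_j\|c_j\|^2$ and $\tau R\in(0,2)\setminus\{1\}$. The *standard dictionary* $\mathcal D_R$ has $k=1$ and $c_1=e_1$. It is contained in $\mathcal X$ when $R\le P_x$.

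**Lemma 3.2 (alignment).** *For each dictionary there is an $L$ such that any line through the origin can be mapped onto any other by a product of at most $L$ matrices $F_x$, $x\in\mathcal D$.*

**Lemma 3.3 (transport).** *For each standard dictionary and compact $K\subset\mathbb R^d$, there is an $M$ such that any point of $K$ can be sent to any other by a lesson of at most $M$ examples from $\mathcal D_R$.*

**Lemma 3.4 (realization).** *Let $\mathcal D$ be a dictionary with $\rho=1-\tau R>0$, and let $K\subset SL_d(\mathbb R)$ be compact. There is an $N$ such that, for all $n\ge N$ and $G\in K$, the matrix $\rho^{n/d}G$ is a product of exactly $n$ matrices $F_x$, $x\in\mathcal D$.*

**Construction.** Fix $G\in SL_d(\mathbb R)$ and $w_*\in\mathbb R^d$. We claim that, for all large $n$, some lesson of length $n$ acts as
$$w\longmapsto\theta+q^{n/d}G(w-w_*).\tag{3.2}$$

Suppose first that $q>0$, and use $\mathcal D_{P_x}$. The points $t_n=\theta+q^{n/d}G(e_1-w_*)$ form a bounded set. By Lemma 3.3, a lesson of length $m_n\le M$ sends $e_1$ to $t_n$. Write its linear part as $q^{m_n/d}B_n$. The matrices $B_n$ lie in a compact subset of $SL_d(\mathbb R)$, because the lengths are bounded and the dictionary is compact.

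For large $n$, Lemma 3.4 gives $n-m_n$ examples with product $q^{(n-m_n)/d}B_n^{-1}G$. Label them all $+1$, so that they fix $e_1$, and follow them with the transport lesson. The resulting map has linear part $q^{n/d}G$ and sends $e_1$ to $t_n$. It is therefore (3.2).

Suppose now that $q=0$. Since $\tau<1\le\tau P_x$, some $x_*\in\mathcal X$ has $\tau\|x_*\|^2=1$, and hence $F_{x_*}x_*=0$. Choose $R\in(2,\min\{P_x,2/\tau\})$ with $\tau R\ne1$. For $j=1,\dots,d$, use Lemma 3.2 with $\mathcal D_R$ to make the current linear image of $e_j$ parallel to $x_*$, unless it is already zero. Then present $x_*$. The final matrix product is zero. With all labels $+1$, this lesson sends every state to $e_1$. Pad it with positive examples and transport $e_1$ to $\theta$ by Lemma 3.3. This gives (3.2) again.

Taking $G=(\det C_0)^{1/(2d)}C_0^{-1/2}$ and $w_*=\mu_0$ proves (a). Taking $G=I$ and $w_*=\theta$ proves (b). ∎

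Part (b) also covers the unknown orthonormal feature map $\mathcal G$ of [7, Lemma 3.5]. As observed there, $\mathcal G^T\hat\theta_i$ obeys (2.1), and our lesson needs no information about its initial value.

The proof uses compactness and does not estimate the horizon at which (3.1) starts to hold. Algorithm 3.1 gives up exact equality in exchange for a quantitative guarantee.

**Algorithm 3.1** Align, contract, transport (input: an integer $k$)

1. Compute an orthonormal eigenbasis $v_1,\dots,v_d$ of $\Sigma=\mathbb E[(\hat\theta_0-e_1)(\hat\theta_0-e_1)^T]$.
2. For $j=1,\dots,d$, using only the label $+1$:
   - turn the current linear image of $v_j$ until it is parallel to an example $x$ with $\|x\|^2=P_x$;
   - present this example $k$ times.
3. Present a lesson that sends $e_1$ to $\theta$.

The next lemma, also proved in Section SM1, constructs the turning and transport steps. Constants in $O_\delta$ depend only on $\delta$.

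**Lemma 3.5.** *Let $\tau P_x<1$ and $0<\delta\le1-2/P_x$. Each turn in Algorithm 3.1 can be made with at most $\lceil4/(\tau\delta)\rceil$ examples. The transport can be made with $O_\delta((1+\|\theta\|^2)/\tau)$ examples.*

**Corollary 3.6.** *Under these assumptions, for $0<\epsilon<\operatorname{tr}\Sigma$, the least number $n(\epsilon)$ of examples giving MSE at most $\epsilon$ satisfies*
$$\frac{d\ln\!\big(d(\det C_0)^{1/d}/\epsilon\big)}{2\ln(1/q)}\le n(\epsilon)\le\frac{d\ln(\operatorname{tr}\Sigma/\epsilon)}{2\ln(1/q)}+O_\delta\!\left(\frac{d+\|\theta\|^2}{\tau}\right).$$
*Algorithm 3.1 achieves the upper bound.*

*Proof.* All steps are nonexpansive, so the final linear part $A$ satisfies $\|Av_j\|\le q^k$ for each $j$. The lesson sends $e_1$ to $\theta$, so its MSE is $\operatorname{tr}(A\Sigma A^T)\le q^{2k}\operatorname{tr}\Sigma$. Take the least $k$ making this at most $\epsilon$, and count examples with Lemma 3.5. The lower bound follows from Theorem 3.1. ∎

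The hypothesis $P_x>2$ cannot be relaxed, for any target.

**Proposition 3.7.** *If $P_x\le2$ and $\tau P_x<1$, then $\mathcal E_n^*\ge\lambda_{\min}(C_0)\,q^{n/(d-1)}$. This exceeds the right side of (3.1) by a factor growing exponentially in $n$.*

*Proof.* For $v=(a,b)\in\mathbb R\times\mathbb R^{d-1}$, let $Q(v)=a^2-\|b\|^2$. For $x=(1,z)$, put $q_x=1-\tau\|x\|^2$ and $B_x=(\det F_x)F_x^{-1}=q_xI+\tau xx^T$. We have $\|z\|\le1$ and $q_x+2\tau\ge1$. Thus, if $Q(v)\ge0$,
$$\begin{aligned}Q(B_xv)&=q_x^2Q(v)+2\tau q_x\big(a^2-(z^Tb)^2\big)+\tau^2(x^Tv)^2(1-\|z\|^2)\\&\ge q_x(q_x+2\tau)Q(v)\ge qQ(v).\end{aligned}$$
Starting from $v=e_1$, we find that $B_{x_{n-1}}\cdots B_{x_0}=(\det A_n)A_n^{-T}$ has norm at least $q^{n/2}$. This norm is the product of the $d-1$ largest singular values of $A_n$. Hence $\|A_n\|^2\ge q^{n/(d-1)}$, and (2.2) gives the bound. Finally, $1/(d-1)<2/d$. ∎

### 3.2. Teaching without a Deadline.

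A teacher who does not know when training will stop must use a single infinite sequence. The target then matters. Write $\theta=(\alpha,\beta)\in\mathbb R\times\mathbb R^{d-1}$ with $\beta\ne0$, and define
$$P_\theta=1+\frac{(1+|\alpha|)^2}{\|\beta\|^2}.$$
This is the least norm budget at which both $\theta^Tx=1$ and $\theta^Tx=-1$ have solutions in $\mathcal X$.

**Theorem 3.8.** *Let $\tau P_x<1$.*

*(a) If $P_x<P_\theta$, no infinite sequence of labeled examples has $\mathcal E_n\to0$.*

*(b) If $P_x>P_\theta$, then SMTL satisfies*
$$\mathcal E_n\le(1-\tau\Lambda)^n\mathcal E_0,\qquad\Lambda=\min\left\{\frac1{1+\|\theta\|^2},\ \frac{P_x-P_\theta}{d-2}\right\}.$$

*(c) If $P_x>2P_\theta$ and $d\ge4$, there is a sequence of some period $m$, with $y_i=\operatorname{sign}(\theta^Tx_i)$, such that*
$$\|\hat\theta_n-\theta\|\le q^{(n-m)/d}\|\hat\theta_0-\theta\|\qquad\text{for all }n\text{ and all }\hat\theta_0.$$
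*This exponent is optimal.*

*Proof.* (a) Suppose $\mathcal E_n\to0$. By (2.2), $\mu_n\to\theta$ and $A_n\to0$. Since $\|\mu_{n+1}-\mu_n\|\ge\tau|x_n^T\mu_n-y_n|$, we obtain $\theta^Tx_n-y_n\to0$. Choose a label $y'$ with $|y'-\alpha|=1+|\alpha|$. On $\mathcal X$,
$$|\theta^Tx-y'|\ge1+|\alpha|-\sqrt{P_x-1}\,\|\beta\|>0.$$
All labels from some time $m$ on therefore equal $y=-y'$. These steps fix $ye_1$, so $\mu_n-ye_1=A_nA_m^{-1}(\mu_m-ye_1)\to0$. Thus $\theta=ye_1$, contradicting $\beta\ne0$.

(b) Put $\Pi=\operatorname{span}(e_1,\theta)$, $E=\Pi^\perp$, and
$$c_y=\left(1,\ \frac{(y-\alpha)\beta}{\|\beta\|^2}\right),\qquad y=\pm1.$$
These vectors form a basis of $\Pi$, with $\theta^Tc_y=y$ and $\max_y\|c_y\|^2=P_\theta$. Draw $y$ uniformly. Independently, draw $\zeta$ uniformly from the sphere of radius $\sqrt{P_x-P_\theta}$ in $E$. Then $x=c_y+\zeta$ belongs to $\mathcal X$ and satisfies $\theta^Tx=y$.

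Let $S_i=\mathbb E[(\hat\theta_i-\theta)(\hat\theta_i-\theta)^T]$. The pair $(x,y)$ reduces the MSE by $\tau(2-\tau\|x\|^2)x^TS_ix\ge\tau x^TS_ix$. SMTL does at least as well as the average pair, so
$$\mathcal E_i-\mathcal E_{i+1}\ge\tau\operatorname{tr}\big(S_i\,\mathbb E[xx^T]\big).\tag{3.3}$$
The matrix $\mathbb E[xx^T]$ is block diagonal. Its block on $E$ is $\frac{P_x-P_\theta}{d-2}I$. Its block on $\Pi$ has determinant $1/\|\beta\|^2$ and trace $(1+\|\theta\|^2)/\|\beta\|^2$, so its smaller eigenvalue is at least $1/(1+\|\theta\|^2)$. The right side of (3.3) is therefore at least $\tau\Lambda\mathcal E_i$.

(c) The vectors $c_{\pm1}$ and $R=P_x$ define a dictionary contained in $\mathcal X$. Lemma 3.4 gives $m$ examples with product $q^{m/d}I$. Label each by $\theta^Tx\in\{-1,1\}$ and repeat this lesson. Every step fixes $\theta$ and is nonexpansive, and each period multiplies the error by $q^{m/d}$. Optimality follows from Theorem 3.1. ∎

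Part (a) shows that the conclusion of [7, Corollary 3.4] needs a hypothesis on the target. The argument there compares the greedy choice with the example $\gamma(\hat\theta_i-\theta)$. That example depends on the unobserved state and need not have first coordinate one. Part (b) establishes the intended guarantee for every budget above $P_\theta$, without using that comparison.

### 3.3. Teaching with Noisy Feedback.

In the feedback model of [7], the teacher observes $s_i=x_i^T\hat\theta_{i+1}+\nu_i$. The noises $\nu_i\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of the initialization.

**Theorem 3.9.** *Let $\tau P_x<1$ and $\hat\theta_0\sim\mathcal N(\mu_0,C_0)$. Every adaptive, possibly randomized teacher satisfies*
$$\mathbb E\|\hat\theta_n-\theta\|^2\ge d\,\det\!\left(C_0^{-1}+\frac{I}{\tau\sigma^2}\right)^{-1/d}q^{2n/d}.$$

*Proof.* Condition on the teacher's random seed and all feedback. This determines the examples and labels. Each choice depends on $\hat\theta_0$ only through earlier feedback. By Bayes' rule, the posterior of $\hat\theta_0$ is therefore Gaussian with precision
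$$J=C_0^{-1}+\sigma^{-2}\sum_{i<n}A_{i+1}^Tx_ix_i^TA_{i+1}.$$
Put $\eta_i=\tau\|x_i\|^2\in(0,1)$. Since $A_{i+1}^Tx_i=(1-\eta_i)A_i^Tx_i$,
$$A_i^TA_i-A_{i+1}^TA_{i+1}=\tau(2-\eta_i)A_i^Tx_ix_i^TA_i\succeq\tau A_{i+1}^Tx_ix_i^TA_{i+1}.$$
Summing gives $J\preceq C_0^{-1}+I/(\tau\sigma^2)$. The conditional MSE is at least $\operatorname{tr}(A_nJ^{-1}A_n^T)\ge d\,q^{2n/d}(\det J)^{-1/d}$. Taking expectations completes the proof. ∎

For $P_x>2$ and large $n$, feedback thus improves on (3.1) by at most the factor $\det(I+C_0/(\tau\sigma^2))^{1/d}$. This applies in particular to the Kalman filter teacher SMTL-F of [7].

## 4. Performance against Greedy Teaching.

We compare the teachers analytically. The following family shows that no sharper analysis of SMTL could give the optimal exponent in general.

**Proposition 4.1.** *Let $d\ge4$, $P_x\ge2+144(d-2)$, and $\tau P_x<1$. Take $\theta=\mu_0=e_2$ and $C_0=\epsilon\operatorname{diag}(1,1,1/d,\dots,1/d)$. For sufficiently small $\epsilon>0$, SMTL satisfies $\mathcal E_n\ge\epsilon(1-24\tau)^n$ for all $n$.*

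*Proof.* Here $P_\theta=2$, $\Pi=\operatorname{span}(e_1,e_2)$, and $\tau<1/290$. Theorem 3.8(b) gives $\mathcal E_i\le3\epsilon$ for all $i$. Consider one step, drop its index, and mark updated quantities with $+$. Put
$$u=\mu-\theta,\qquad h=C_{11}+C_{22},\qquad V=\operatorname{tr}C,\qquad\Delta=\mathcal E-\mathcal E_+.$$
Subscripts $\Pi$ and $E$ denote orthogonal components.

We first bound the progress from below. In (3.3), $\mathbb E[xx^T]$ is at least $144I$ on $E$. Hence
$$\Delta\ge144\tau(V-h+\|u_E\|^2).$$
Next, for each label $y$, consider $x=(1,s,0,\dots,0)$ with residual $x^T\mu-y=x^Tu/(2\tau)$. This is a linear equation in $s$. Its solution tends to $y$ as $\epsilon\to0$, uniformly over the steps, because $\|u\|^2\le3\epsilon$. The pair does not increase $V$, and it reduces $\|u\|^2$ by $(1-\|x\|^2/4)(x^Tu_\Pi)^2$. The matrix $(1-\|x\|^2/4)xx^T$, averaged over $y$, tends to $I/2$ on $\Pi$. Thus $\Delta\ge\|u_\Pi\|^2/3$ for small $\epsilon$. Combining the two bounds,
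$$48\tau(\mathcal E-h)\le(1/3+144\tau)\Delta\le\Delta.\tag{4.1}$$

Now let $(x,y)$ be the greedy choice. We have $\tau|x^Tu+x^Te_2-y|\le\|u_+-u\|\le2\sqrt{3\epsilon}$, so $\|x_\Pi\|^2\le3$ for small $\epsilon$. Put $X=x^TCx$. By Cauchy–Schwarz,
$$h_+\ge h-2\tau x_\Pi^TCx\ge h-2\tau\sqrt{3hX}\ge h-12\tau h-\tau X/4.$$
Also $V-V_+\ge\tau X$. For $\Gamma=4h-V-\mathcal E$, these inequalities, (4.1), and $V\le\mathcal E$ give
$$\Gamma_+\ge\Gamma-48\tau h+\Delta\ge\Gamma-24\tau(4h-2\mathcal E)\ge(1-24\tau)\Gamma.$$
Initially $\Gamma\ge2\epsilon$. At all times $\Gamma\le2\mathcal E$, since $h\le V\le\mathcal E$. The claim follows. ∎

On this family, the MSE exponent of SMTL is at most $-\ln(1-24\tau)\le27\tau$ per example. The periodic teacher of Theorem 3.8(c) has exponent $(2/d)\ln(1/q)\ge2\tau P_x/d$. The ratio is at least $P_x/(14d)$, which is unbounded over the family.

## SM1. Proofs of the Auxiliary Lemmas.

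### SM1.1. A Chaining Principle.

Consider diffeomorphisms of a manifold that depend smoothly on a control, and call their finite compositions *words*. A point is *regular* if some word fixes it and the derivative of its endpoint with respect to the controls is surjective.

**Lemma SM1.1.** *Let $U$ be a connected open set of regular points. Suppose every point of the manifold can be sent into $U$ and can be reached from $U$. Then any point of a compact set $K$ can be sent to any other by a word whose length is bounded in terms of $K$.*

*Proof.* At a regular point $u$, the map taking the controls and the starting point to the pair (starting point, endpoint) is a submersion. Thus $u$ has an open neighborhood $O_u$ whose points can be sent to one another by words of one fixed length. Since $U$ is connected, all its points are mutually reachable.

Given $w,w'\in K$, we can therefore choose $u\in U$ and words $\Phi,\Psi$ with $\Phi(w)=u$ and $\Psi(u)=w'$. One length serves all pairs in the open set $\Phi^{-1}(O_u)\times\Psi(O_u)$. Finitely many such sets cover $K\times K$. ∎

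We verify regularity with the following observation. It applies to the maps $w\mapsto w-\tau(x^Tw-y)x$, including the linear case $y=0$.

**(R)** Suppose $x_1,\dots,x_l$ are linearly independent and each pair $(x_i,y_i)$ has zero residual at $w$. Suppose also that each residual has nonzero derivative as $x_i$ varies in its sphere. Then the word formed by these pairs fixes $w$, and the range of its control derivative is $\operatorname{span}(x_1,\dots,x_l)$.

Indeed, varying $x_i$ displaces the state along $x_i$ to first order. The later factors map $x_i$ into $x_i+\operatorname{span}(x_{i+1},\dots,x_l)$. The resulting vectors form a triangular system with the stated span.

### SM1.2. Proof of Lemma 3.2.

Put $r_j=(R-\|c_j\|^2)^{1/2}$, so that $r_j>\|c_j\|$. We apply Lemma SM1.1 on projective space, which is compact, with
$$U=\{[v]:\ |c_j^Tv|<r_j\|v_E\|\text{ for all }j\}.$$
This set is open. It is connected, because shrinking $v_\Pi$ to zero stays in $U$ and the lines in $E$ form a connected set. It contains $[x]$ for each $x\in\mathcal D$, because $|c_j^Tc_l|<r_jr_l$.

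*Regularity.* Let $[v]\in U$. The points of the $j$th sphere orthogonal to $v$ are
$$c_j-\frac{c_j^Tv}{\|v_E\|^2}v_E+\xi,$$
where $\xi$ ranges over a sphere of positive radius in $E\cap v^\perp$. Their differences span $E\cap v^\perp$. As $j$ varies, their $\Pi$-components span $\Pi$. They therefore span $v^\perp$. At each of them, $x\mapsto x^Tv$ has nonzero derivative along the sphere, because $\xi\ne0$. By (R), $[v]$ is regular.

*Reaching a line from $U$.* The dictionary spans $\mathbb R^d$, so for $v\ne0$ some $x\in\mathcal D$ has $x^Tv\ne0$. Since $0<|1-\tau R|<1$, we have $[F_x^{-m}v]\to[x]\in U$.

*Entering $U$.* Repeatedly choose $j$ maximizing $|c_j^Tv|$, and use $x=c_j+\zeta$ with $\zeta\perp v_E$. Put $p=c_j^Tv$. The step increases $\|v_E\|^2$ by $\tau^2r_j^2p^2$. It decreases $\|v_\Pi\|^2$ by $\tau(2-\tau\|c_j\|^2)p^2\ge\tau p^2$. Since the $c_j$ span $\Pi$, the quantity $p^2$ is at least a fixed positive multiple of $\|v_\Pi\|^2$. Hence $v_\Pi\to0$, while $\|v_E\|$ is nondecreasing and is positive after the first step. The line eventually enters $U$. ∎

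### SM1.3. Proof of Lemma 3.3.

Put $r=\sqrt{R-1}>1$ and write states as $w=(a,b)$ with $b\in\mathbb R^{d-1}$. We apply Lemma SM1.1 with
$$U=\{(a,b):\ 1+|a|<r\|b\|\}.$$
This open set is connected because $d-1\ge2$.

*Regularity.* At $w\in U$, the examples with zero residual for label $y$ are $(1,(y-a)b/\|b\|^2+\xi)$, where $\xi$ ranges over a sphere of positive radius in $b^\perp$. Taken over both labels, they span $\mathbb R^d$. As $\xi\ne0$, (R) applies.

*Reaching a state from $U$.* Choose $(x,y)$ with nonzero residual at $w$. The inverse iterates of $w$ are $w+s_mx$ with $|s_m|\to\infty$. They eventually lie in $U$, since $x=(1,z)$ has $r\|z\|=r^2>1$.

*Entering $U$.* Repeatedly choose $z\perp b$ and a label with $ya\le0$. Then $a$ becomes $(1-\tau)a+\tau y$, which stays bounded because $\tau<2/R<1$. Each step increases $\|b\|^2$ by $\tau^2r^2(a-y)^2\ge\tau^2r^2$. ∎

### SM1.4. Proof of Lemma 3.4.

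Put $\bar F_x=\rho^{-1/d}F_x\in SL_d(\mathbb R)$. Let $\mathcal S_n$ be the set of products of $n$ such matrices, and let $\mathcal S=\bigcup_{n\ge0}\mathcal S_n$.

**Step 1: some $\mathcal S_m$ has interior in $SL_d(\mathbb R)$.** For a word with product $A$, let $V\subseteq\mathfrak{sl}_d$ be the space of matrices $A^{-1}\dot A$ obtained by varying its examples. Choose a word maximizing $\dim V$. Appending factors on the left can only enlarge $V$, so it leaves $V$ unchanged. Append $\bar F_xB$, with $B\in\mathcal S$, and vary $x$. This shows that $AVA^{-1}$ contains
$$W=\operatorname{span}\{B^{-1}F_x^{-1}\dot F_xB:\ B\in\mathcal S,\ x\in\mathcal D,\ \dot x\text{ tangent to }\mathcal D\text{ at }x\}.$$

The space $W$ is nonzero and invariant under each map $Z\mapsto F_x^{-1}ZF_x$. This map is diagonalizable, with distinct eigenvalues $\rho^{-1},1,\rho$. On the corresponding eigenspaces, $Z\mapsto[xx^T,Z]$ acts by $R,0,-R$. The second map is thus a polynomial in the first. Consequently, the Lie algebra
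$$\mathfrak g=\{Y:\ [Y,W]\subseteq W\}$$
contains $xx^T$ for every $x\in\mathcal D$.

Subtracting these matrices for $x=c_j\pm\zeta$ and using linearity gives $cf^T+fc^T\in\mathfrak g$ for all $c\in\Pi$ and $f\in E$. Adding them gives $c_jc_j^T+\zeta\zeta^T\in\mathfrak g$. Hence $ff^T-gg^T\in\mathfrak g$ for orthonormal $f,g\in E$. Since
$$[ff^T-gg^T,\ cf^T+fc^T]=fc^T-cf^T,$$
both $cf^T$ and $fc^T$ belong to $\mathfrak g$. These off-diagonal blocks generate $\mathfrak{sl}_d$.

So $W$ is a nonzero ideal of the simple Lie algebra $\mathfrak{sl}_d$, and $V=\mathfrak{sl}_d$. The product map is a submersion at the chosen word, which proves the step.

**Step 2: there is a compact $K_0\subset SL_d(\mathbb R)$ that meets $\mathcal SG$ for every $G\in SL_d(\mathbb R)$.** Let $v_j$ be right singular vectors of $G$, with singular values $s_j$, and put $s=\min_js_j$. Fix $x\in\mathcal D$. For each $j$ in turn, align the current image of $Gv_j$ with $x$ by Lemma 3.2. Then apply $F_x$ exactly
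$$k_j=\left\lceil\frac{\ln(s_j/s)}{\ln(1/\rho)}\right\rceil$$
times. All factors are nonexpansive, so the unnormalized product $A$ satisfies $\|AGv_j\|\le s$ for every $j$.

Since $\prod_js_j=1$, the total length $n$ is at most $d(L+1)+d\ln(1/s)/\ln(1/\rho)$. Therefore
$$\|\rho^{-n/d}AG\|_F\le\sqrt d\,\rho^{-(L+1)}.$$
The matrices of determinant one obeying this bound form the required set $K_0$.

**Step 3: $I$ is interior to some $\mathcal S_p$.** Take $H$ in the interior of $\mathcal S_m$. Starting from $G_0=I$, use Step 2 to choose $G_{t+1}\in\mathcal SHG_t\cap K_0$. Along a convergent subsequence, the consecutive quotients $G_{t'}G_t^{-1}$, with $t'>t$, tend to $I$. Each has the form $BH$ with $B\in\mathcal S$, and the corresponding $B^{-1}$ tend to $H$. Some $B\in\mathcal S_l$ thus has $B^{-1}$ in the interior of $\mathcal S_m$. Then $I=BB^{-1}$ is interior to $\mathcal S_p$, with $p=l+m$.

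**Step 4: all large lengths.** Let $O\subseteq\mathcal S_p$ be an open neighborhood of $I$. The sets $O^t\subseteq\mathcal S_{pt}$ are open and increasing, and they cover the connected group $SL_d(\mathbb R)$. Fix $x\in\mathcal D$. For all large $t$, the set $O^t$ contains the compact set $\bigcup_{0\le j<p}K\bar F_x^{-j}$. Hence $K\subseteq\mathcal S_{pt+j}$ for $0\le j<p$. ∎

### SM1.5. Proof of Lemma 3.5.

**Turning.** Work in a plane containing $e_1$ and the vector $v$ to be turned. Examples in this plane make angles $\psi\in[-\psi_0,\psi_0]$ with $e_1$, where $\cos^2\psi_0=1/P_x$. The extreme angles correspond to squared norm $P_x$. Let $\chi$ be the angle from $x$ to $v$, and put $\eta=\tau\|x\|^2\in[\tau,1)$. Then $F_x$ turns $v$ by
$$\arctan\frac{\eta\sin2\chi}{2(1-\eta\cos^2\chi)}.$$

As $\psi$ varies, $2\chi$ covers a closed arc of length $4\psi_0$. Since $1-2/P_x=\sin(2\psi_0-\pi/2)$, the two closed arcs on which $\pm\sin\ge1-2/P_x$ each have length $2\pi-4\psi_0$. Both therefore meet the first arc. By continuity, every turn of absolute size at most $\arctan(\tau\delta/2)$ is available, and $\arctan(\tau\delta/2)\ge\pi\tau\delta/8$. A total turn of at most $\pi/2$ suffices, which gives the bound.

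**Transport.** Work in a plane containing $e_1$ and $\theta$, with coordinates $(a,b)$ in which $\theta$ has $b\ge0$. Use examples $(1,z)$ with $|z|\le r:=\sqrt{1+\delta}$. Since $P_x\ge2/(1-\delta)$, they belong to $\mathcal X$ and satisfy $1-\tau\|x\|^2\ge\delta/2$. The lesson has three stages.

*From $e_1$ to the axis $a=0$.* Presenting $((1,-z),-1)$ exactly $m$ times leads to $(1-s,zs)$, where
$$s=\frac2{1+z^2}\Big(1-\big(1-\tau(1+z^2)\big)^m\Big).$$
At $z=1$ we have $s<1$. At $z=1/r$ we have $s\ge\frac{2+2\delta}{2+\delta}(1-e^{-\tau m})$, which is at least one for some $m=O_\delta(1/\tau)$. An intermediate $z\in[1/r,1]$ therefore leads exactly to $(0,z)$.

*Along the axis.* This stage adapts the norm-increasing motion of [4, Regime IV]. Start from $(0,b)$ with $b\ge1/r$, and let $t\in[0,1/2]$. The example $(1,(1-t)/b)$ with label $+1$ leads to $(\tau t,b')$, where $b'=b+\tau t(1-t)/b$. The example $(1,-(1-t+\tau t)/b')$ with label $-1$ then has residual $t$. It leads to $(0,b'')$ with $b''\ge b'$. Both examples have $|z|\le1/b\le r$.

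The gain $(b'')^2-b^2$ is continuous in $t$, vanishes at $t=0$, and is at least $\tau/2$ at $t=1/2$. After the first stage, any $(0,b_*)$ with $b_*\ge1$ is thus reached exactly with at most $2\lceil2b_*^2/\tau\rceil$ examples.

*From the axis to $\theta$.* We construct this stage backward. Changing the signs of $a$, $z$, and $y$ preserves the dynamics and fixes the axis, so we may assume that $\theta$ has $a\ge0$. Undoing $(x,y)$ maps $w$ to
$$w+\frac{\tau}{1-\tau\|x\|^2}(x^Tw-y)x,$$
and the displayed fraction lies in $[\tau,1/\delta]$.

Starting from $\theta$, undo $((1,r),-1)$ until $b\ge2$ and $a\le rb$. The states have the form $\theta+s(1,r)$, and each step increases $s$ by at least $\tau$. Both conditions hold once $s\ge2+\|\theta\|/\delta$. This takes $O_\delta((1+\|\theta\|)/\tau)$ steps. Including the last step, the state has norm $O_\delta(1+\|\theta\|)$.

Next, while $a>0$, undo $((1,-a/b),+1)$, whose residual is $-1$. This lowers $a$ by at least $\tau$ and raises $b$ by at most $r$ times the decrease in $a$. Both conditions are preserved. If a step would make $a$ negative, move its slope $z$ toward $(1-a)/b$, where the residual vanishes. An intermediate slope, still in $[-r,r]$, gives exactly $a=0$. That step changes $b$ by $-za\ge-1$.

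We arrive at $(0,b_*)$ with $1\le b_*=O_\delta(1+\|\theta\|)$, after another $O_\delta((1+\|\theta\|)/\tau)$ steps. Read forward, the three stages send $e_1$ to $\theta$ with $O_\delta((1+\|\theta\|^2)/\tau)$ examples. ∎
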